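# Smooth boosting and the hardcore theorem: short proofs of the tight bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blanc, Hayderi, Koch, and Tan (FOCS 2024) constructed a concept class that $m$ examples suffice to learn to accuracy $\frac12+\gamma$ under every smooth distribution, but that takes $\tilde\Omega(m/\gamma^2)$ examples to learn to accuracy $0.99$ under the uniform distribution. We give a short, self-contained proof of this theorem. Our class consists of disjoint copies of a signed majority, and our weak learner keeps one example from each copy. The proof also removes the logarithmic factor, giving $\Omega(m/\gamma^2)$, and it does not need $m$ to be large in terms of $1/\gamma$.

The same method gives a proof, a few lines long, of their second theorem: Impagliazzo's hardcore theorem must lose a factor of order $1/\gamma^2$ in circuit size. The witness is a majority of parities.

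## 1 Introduction

A boosting algorithm turns a learner of accuracy $\frac12+\gamma$ into one of accuracy $0.99$ by running it on reweighted data and combining the results [Sch90]. The more extreme the reweighting, the more is demanded of the weak learner.

**Smooth boosting.** A distribution $\mathcal D$ on a finite set $\mathcal X$ is *$\kappa$-smooth* if $\mathcal D(X)\le\kappa/|\mathcal X|$ for every $X\in\mathcal X$. Smooth boosters call the weak learner only on such distributions, which helps them tolerate noise [Ser03]. They also yield proofs of Impagliazzo's hardcore theorem [Imp95, KS03, BHK09]. This theorem says that if circuits of size $s$ cannot compute $f$ on $99\%$ of inputs, then on some set of constant density, circuits of size about $\gamma^2s$ cannot reach accuracy $\frac12+\gamma$.

Known smooth boosters pay a factor $O(1/\gamma^2)$, in examples when used for learning and in gates when used for the hardcore theorem. Blanc, Hayderi, Koch, and Tan [BHKT24] proved that both costs are necessary, the first up to a logarithmic factor.

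## 2 This work

We reprove both theorems of [BHKT24] from elementary properties of the majority function.

### 2.1 First result: The sample overhead of smooth boosting

> **Theorem 1.** Fix $\kappa\ge1$. For every $m\ge10^4$ and $\gamma\in(0,0.49]$ there is a concept class $\mathcal C$ with the following properties.
>
> 1. **Weak learning is cheap.** A linear-time algorithm, given $m$ examples from any $\kappa$-smooth distribution, outputs a member of $\mathcal C$ with accuracy at least $\frac12+\gamma$. It fails with probability $O(\min\{1/m,\ e^{-\Omega(\gamma^2m)}\})$.
> 2. **Strong learning is expensive.** Every algorithm that learns $\mathcal C$ to accuracy $0.99$ under the uniform distribution, with success probability at least $0.01$, uses $\Omega(m/\gamma^2)$ examples.

As in [BHKT24], the hidden constants depend on $\kappa$. The range of $\gamma$ ends at $0.49$ because weak and strong accuracy coincide there. The formal version in [BHKT24] loses a factor $\log(1/\gamma)$ and assumes $m\ge\mathrm{poly}(1/\gamma)$. Theorem 1 has neither limitation.

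**Comparison with the original proof.** The only earlier proof we know is that of [BHKT24], which uses majorities of arbitrary balanced functions. Its lower bound introduces soft junta complexity, compares it with ordinary junta complexity, and then uses a coupling and Bernstein's inequality. We replace these steps by Cauchy–Schwarz and Hoeffding's inequality.

Its weak learner forms an integer-valued score and selects a threshold on a validation set. The analysis needs a case distinction on the bias of the target, control of the marginals of $\mathcal D$, tail bounds for the score, and uniform convergence. Our learner has no threshold to choose, and its analysis is one computation of a mean and a variance.

### 2.2 Second result: The size loss in the hardcore theorem

> **Theorem 2.** Fix $\kappa\ge1$. For every $\gamma\in(0,\frac12]$ and $s\ge1/\gamma^2$ there is an explicit Boolean function $f$ with the following properties.
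>
> 1. **Mild hardness.** Every circuit of size at most $s$ agrees with $f$ on less than $99\%$ of inputs.
> 2. **No hardcore distribution.** Under every $\kappa$-smooth distribution, some circuit of size $O(\kappa^2\gamma^2s)$ computes $f$ with accuracy at least $\frac12+\gamma$.

The uniform distribution on a set of density $c$ is $(1/c)$-smooth, so part 2 covers all sets of constant density.

**Comparison with earlier proofs.** Lu, Tsai, and Wu [LTW11] showed that certain black-box proofs must incur this loss, and [BHKT24] removed the restriction. Kumar [Kum25], building on [ACR97], then found a much shorter proof for $s\ge\gamma^{-2-\varepsilon}$. It uses a random junta, circuit counting, Lupanov's theorem, a $4$-wise uniform generator, and the fourth moment method. Our proof uses none of these and covers all $s\ge\gamma^{-2}$.

Kumar's theorem is stronger in other respects, which we do not recover: it allows non-smooth distributions, and sizes up to $\Theta(2^N/N)$ on $N$ inputs. His paper does not treat Theorem 1.

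**Input length.** Theorem 2, like its counterpart in [BHKT24], leaves the input length free. We use this freedom: our $f$ has $\Theta(s)$ inputs, which is why it can be explicit. Appendix A gives a non-explicit version with fewer inputs than the function of [BHKT24].

### 2.3 Other related work

We take three ideas from [BHKT24]: placing a majority of about $1/\gamma^2$ bits on top, using its anticoncentration to handle smooth distributions, and bounding the fraction of the class that one hypothesis can approximate. Their learner also overwrites a table as examples arrive.

Deriving sample lower bounds by counting label sequences goes back to Benedek and Itai [BI91]. Gaining a square-root advantage separately on each piece of the domain appears in [ACR97, Kum25]. Our guess $yx$ for a weight vector is the first step of the Perceptron algorithm [Ros58], and Servedio [Ser03] uses averages of $yx$ as weak hypotheses in smooth boosting. The averaging step in Section 7 is the discriminator argument of [HMP+93]. Composing with parity to force a circuit to read many variables is a standard device, and the Fourier coefficients of majority are classical [O'D14, Section 5.3].

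A separate line of work measures the sample complexity of boosting by a dimension of the weak hypothesis class [LR22, dCLZ26].

## 3 Proof overview for Theorem 2: The size loss in the hardcore theorem

Both theorems come from comparing a majority with the sum whose sign it takes.

**Lemma 3.1 (Majority versus its linear form).** *Let $k$ be odd, let $\mathcal X$ be finite, and let $z:\mathcal X\to\{\pm1\}^k$ map the uniform distribution to the uniform distribution. Put*
$$L=\frac{z_1+\dots+z_k}{\sqrt k},\qquad F=\mathrm{Maj}(z)=\mathrm{sign}(L).$$

*(a) For every $\kappa$-smooth $\mathcal D$, we have $\mathbb E_{\mathcal D}[FL]\ge\frac1{4\kappa}$.*

*(b) If $h:\mathcal X\to\{\pm1\}$ agrees with $F$ on at least $99\%$ of $\mathcal X$, then $\mathbb E[hL]\ge\frac12$ under the uniform distribution.*

For Theorem 2, we take the $z_j$ to be parities of disjoint sets of variables. By (a), one parity already has correlation $\Omega(1/\sqrt k)$ with $F$. By (b), a good approximator has to read $\Omega(k)$ of the parities in full. Taking $k\approx1/\gamma^2$ gives the gap.

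## 4 Proof overview for Theorem 1: The sample overhead of smooth boosting

**Definition (The concept class).** Let $k$ be odd. The domain is $[n]\times\{\pm1\}^k$, and we call $\{i\}\times\{\pm1\}^k$ the $i$-th *block*. For $w=(w_1,\dots,w_n)$ with each $w_i\in\{\pm1\}^k$, define
$$L_w(i,x)=\frac{w_i\cdot x}{\sqrt k},\qquad F_w(i,x)=\mathrm{sign}(w_i\cdot x).$$
The class $\mathcal C_{n,k}$ consists of all the $F_w$.

Lemma 3.1 applies to $F_w$ and $L_w$, with $z_j(i,x)=w_{ij}x_j$. We will take $n\approx m$ and $k\approx1/\gamma^2$.

For a fixed $h$, the quantity $\mathbb E[hL_w]$ in Lemma 3.1(b) is linear in the $nk$ bits of $w$. Hoeffding's inequality therefore gives the next lemma, and with it the lower bound.

**Lemma 4.1 (One hypothesis fits few concepts).** *Fix $h:[n]\times\{\pm1\}^k\to\{\pm1\}$. For uniformly random $w$, the probability that $h$ agrees with $F_w$ on at least $99\%$ of inputs is at most $e^{-nk/8}$.*

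### 4.1 The weak learner

> **Algorithm 1.**
>
> 1. Choose $v_1,\dots,v_n\in\{\pm1\}^k$ independently and uniformly.
> 2. Draw $N\sim\mathrm{Poisson}(n)$ and request $\min\{N,2n\}$ examples.
> 3. For each example $(i,x)$ with label $y$, set $v_i\leftarrow yx$.
> 4. Output $F_v$.

One example should give correlation about $1/\sqrt k$ on its block, because $w_i\cdot(yx)=|w_i\cdot x|$ is typically about $\sqrt k$. Averaging over the blocks turns this expectation into a high-probability guarantee. The Poisson sample size serves only to make the blocks independent.

### 4.2 Handling non-uniform distributions

For $g:\{\pm1\}^k\to\mathbb R$, define
$$Tg(v)=\mathbb E_x\big[g(x)\,\mathrm{sign}(v\cdot x)\big],\qquad x\text{ uniform}.$$
Suppose there is a single block, and let $g$ be the target multiplied by the density of $\mathcal D$. Then $Tg(v)$ is the correlation achieved by the guess $v$. The guess $v=yx$ achieves expected correlation $\mathbb E_x[g(x)\,Tg(x)]=\langle g,Tg\rangle$. No choice of $\mathcal D$ can cancel the gain, because $T$ is almost positive semidefinite. In the notation of Section 5:

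**Lemma 4.2 (The operator $T$).** *Let $k\ge5$ with $k\equiv1\pmod4$. Every $g:\{\pm1\}^k\to\mathbb R$ satisfies*
$$\langle g,Tg\rangle\ \ge\ \frac{0.79}{\sqrt k}\sum_{j=1}^k\hat g(\{j\})^2-\frac2k\|g\|^2\qquad\text{and}\qquad\|Tg\|^2\le\frac{\|g\|^2}k.$$

## 5 Preliminaries

**Notation.** Inputs and indices are uniform unless a distribution is named. The *correlation* of $\pm1$-valued functions $h,F$ under $\mathcal D$ is $\mathbb E_{\mathcal D}[hF]$, so correlation $a$ means accuracy $\frac12+\frac a2$. Circuits have gates of fan-in at most two, and size is the number of gates.

**Fourier analysis.** For real functions on a hypercube, $\langle g,h\rangle=\mathbb E[gh]$ and $\|g\|^2=\langle g,g\rangle$. We write $\chi_S(x)=\prod_{j\in S}x_j$ and $\hat g(S)=\langle g,\chi_S\rangle$. Parseval's identity states that $\langle g,h\rangle=\sum_S\hat g(S)\hat h(S)$.

**Fact 5.1 (Hoeffding's inequality [Hoe63]).** If $Y$ is a sum of independent random variables $Y_i$ with $|Y_i|\le b_i$, then for $a>0$ each of $\Pr[Y\ge\mathbb EY+a]$ and $\Pr[Y\le\mathbb EY-a]$ is at most $\exp\big(-a^2/(2\sum_ib_i^2)\big)$.

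**Fact 5.2 (Poisson splitting [Kin93]).** Draw $\mathrm{Poisson}(\mu)$ independent points from a distribution whose domain is partitioned into parts of masses $\pi_1,\dots,\pi_n$. The subsequences falling in the different parts are independent. The $i$-th consists of $\mathrm{Poisson}(\mu\pi_i)$ independent points from the distribution conditioned on part $i$.

**The probability of a tie.** For odd $k$, let $p_k=\binom{k-1}{(k-1)/2}2^{-(k-1)}$. This is the probability that $k-1$ uniform signs sum to $0$, their most likely sum. We have $kp_k^2=\prod_{j=1}^{(k-1)/2}\big(1-\frac1{4j^2}\big)$, which decreases from $1$ to $2/\pi$ by Wallis's formula. Hence
$$0.79\le p_k\sqrt k\le1.\tag{1}$$

## 6 Properties of majority: Proofs of Lemmas 3.1 and 4.2

Flipping $z_1$ changes $\mathrm{Maj}(z)$ exactly when the other bits are tied. So for $1\in S$,
$$\widehat{\mathrm{Maj}}(S)=\mathbb E\big[\chi_{S\setminus\{1\}}(z)\,\mathbf 1[z_2+\dots+z_k=0]\big].\tag{2}$$
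By symmetry, $\widehat{\mathrm{Maj}}(S)$ depends only on $|S|$. In particular $\widehat{\mathrm{Maj}}(\{j\})=p_k$ for every $j$.

### 6.1 Proof of Lemma 3.1

(a) Under the uniform distribution, $\sqrt kL$ is an odd integer. It takes each value with probability at most $p_k$, as one sees by conditioning on $z_1$. An interval $[-a,a]$ contains at most $2a$ odd integers, so (1) gives $\Pr[|L|\le\theta]\le2\theta$ for all $\theta\ge0$. By smoothness,
$$\Pr_{\mathcal D}[|L|\le\theta]\le2\kappa\theta.\tag{3}$$
Therefore $\mathbb E_{\mathcal D}[FL]=\mathbb E_{\mathcal D}|L|\ge\int_0^{1/(2\kappa)}(1-2\kappa\theta)\,d\theta=\frac1{4\kappa}$.

(b) We have $\mathbb E[FL]=p_k\sqrt k\ge0.79$, $\mathbb E[L^2]=1$, and $\mathbb E[(F-h)^2]\le0.04$. By Cauchy–Schwarz, $\mathbb E[hL]\ge0.79-0.2\ge\frac12$. ∎

### 6.2 Proof of Lemma 4.2

The coefficients of majority fall into three cases.

- If $|S|\in\{1,k\}$, then $\widehat{\mathrm{Maj}}(S)=p_k$. For $|S|=k$ this follows from (2), since a tie has $(k-1)/2$ minus signs and this number is even.
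- If $|S|\in\{0,k-1\}$, then $\widehat{\mathrm{Maj}}(S)=0$, since $|S|$ is even and majority is an odd function.
- Otherwise, symmetry and Parseval give $\widehat{\mathrm{Maj}}(S)^2\le1/\binom k{|S|}\le1/\binom k2\le4/k^2$.

So every coefficient is at least $-2/k$ and has absolute value at most $1/\sqrt k$. Those with $|S|=1$ are at least $0.79/\sqrt k$.

Expanding $\mathrm{sign}(v\cdot x)=\sum_S\widehat{\mathrm{Maj}}(S)\chi_S(v)\chi_S(x)$ shows that $\widehat{Tg}(S)=\widehat{\mathrm{Maj}}(S)\hat g(S)$. Hence
$$\langle g,Tg\rangle=\sum_S\widehat{\mathrm{Maj}}(S)\,\hat g(S)^2,\qquad\|Tg\|^2=\sum_S\widehat{\mathrm{Maj}}(S)^2\,\hat g(S)^2,$$
and both bounds follow. ∎

## 7 Proof of Theorem 2

If $\gamma\le1/(8\kappa)$, let $k$ be the largest odd integer not exceeding $(8\kappa\gamma)^{-2}$. Otherwise let $k=1$. In both cases $k\ge(8\kappa\gamma)^{-2}/3$. Since $\gamma^2s\ge1$,
$$t:=\lfloor8s/k\rfloor+1=O(\kappa^2\gamma^2s).$$
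Partition $kt$ variables into sets $B_1,\dots,B_k$ of size $t$. Put $z_j=\chi_{B_j}$ and $f=\mathrm{Maj}(z)$, and let $L$ be as in Lemma 3.1.

**Part 1.** A circuit $h$ of size at most $s$ reads at most $2s$ variables. It therefore reads all of $B_j$ for at most $2s/t<k/4$ indices $j$, and $\hat h(B_j)=0$ for every other $j$. By Cauchy–Schwarz and Parseval,
$$\mathbb E[hL]=\frac1{\sqrt k}\sum_j\hat h(B_j)<\frac{\sqrt{k/4}}{\sqrt k}=\frac12.$$
By Lemma 3.1(b), $h$ agrees with $f$ on less than $99\%$ of inputs.

**Part 2.** Each $z_j$ has a circuit of size $O(t)$. If $k=1$, then $f=z_1$. Otherwise Lemma 3.1(a) gives
$$\frac1k\sum_j\mathbb E_{\mathcal D}[fz_j]=\frac{\mathbb E_{\mathcal D}[fL]}{\sqrt k}\ge\frac1{4\kappa\sqrt k}\ge2\gamma,$$
so some $z_j$ has accuracy at least $\frac12+\gamma$. ∎

## 8 Proof of Theorem 1

In the following version, neither the class nor the learner depends on $\kappa$.

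**Theorem 3 (Quantitative version of Theorem 1).** *Let $n\ge1$ and let $k$ be odd.*

1. *Suppose $k\equiv1\pmod4$ and $\sqrt k\ge500\kappa^4$, and put $C=2\cdot10^4\kappa^8$. For every target in $\mathcal C_{n,k}$ and every $\kappa$-smooth $\mathcal D$, Algorithm 1 uses at most $2n$ examples and has accuracy at least $\frac12+\frac1{200\kappa^3\sqrt k}$, except with probability at most*
$$\min\{C/n,\ e^{-n/(Ck)}\}+(e/4)^n.$$
2. *Learning $\mathcal C_{n,k}$ to accuracy $0.99$ under the uniform distribution, with success probability at least $0.01$, takes at least $nk/6-7$ examples.*

### 8.1 The lower bound

*Proof of Lemma 4.1.* Write $h_i=h(i,\cdot)$. Then
$$\mathbb E[hL_w]=\sum_{i,j}c_{ij}w_{ij},\qquad\text{where }c_{ij}=\frac{\hat h_i(\{j\})}{n\sqrt k}.$$
Parseval gives $\sum_{i,j}c_{ij}^2\le1/(nk)$. If $h$ agrees with $F_w$ on at least $99\%$ of inputs, then the displayed sum is at least $\frac12$ by Lemma 3.1(b). By Fact 5.1, this has probability at most $e^{-nk/8}$. ∎

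*Proof of Theorem 3, part 2.* Run a learner that uses $M$ examples on a uniformly random target $F_w$. Condition on its coins and on the unlabeled examples, both of which are independent of $w$. The output is then determined by $M$ labels, so it lies in a fixed list of at most $2^M$ hypotheses.

By Lemma 4.1 and a union bound, the learner succeeds with probability at most $2^Me^{-nk/8}$. For this to be at least $0.01$, we need $M\ge nk/(8\ln2)-\log_2100\ge nk/6-7$. ∎

### 8.2 The upper bound

*Proof of Theorem 3, part 1.* We analyze the algorithm as if it requested all $N$ examples. This changes its behavior with probability at most $\Pr[N>2n]\le\mathbb E[2^N]/4^n=(e/4)^n$.

Let $F_w$ be the target, and define
$$\rho_i(x)=n2^k\,\mathcal D(i,x),\qquad r_i=\mathbb E_x[\rho_i(x)],\qquad g_i(x)=\rho_i(x)F_w(i,x).$$
Then $0\le\rho_i\le\kappa$ and $\mathbb E_i[r_i]=1$, so $\mathbb E_i\|g_i\|^2\le\kappa$. The correlation of the output with the target is
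$$A:=\mathbb E_{\mathcal D}[F_wF_v]=\frac1n\sum_{i=1}^nTg_i(v_i).$$
We must bound the probability that $A<\epsilon$, where $\epsilon:=1/(100\kappa^3\sqrt k)$.

**One block.** Block $i$ has mass $r_i/n$. By Fact 5.2, the vectors $v_1,\dots,v_n$ are independent. With probability $e^{-r_i}$, block $i$ receives no example and $v_i$ is uniform. Otherwise $v_i=F_w(i,x)\,x$, where $x$ has density $\rho_i/r_i$ with respect to the uniform distribution. So for every function $\varphi$,
$$\mathbb E[\varphi(v_i)]=e^{-r_i}\,\mathbb E_x[\varphi(x)]+\lambda_i\,\mathbb E_x\big[\rho_i(x)\,\varphi(F_w(i,x)\,x)\big],\qquad\lambda_i=\frac{1-e^{-r_i}}{r_i},$$
where $\lambda_i=1$ if $r_i=0$. The inequalities $1-r\le e^{-r}\le1/(1+r)$ give $\frac1{2\kappa}\le\lambda_i\le1$.

The function $Tg_i$ is odd: $Tg_i(-v)=-Tg_i(v)$. Taking $\varphi=Tg_i$ and then $\varphi=(Tg_i)^2$, we obtain
$$\mathbb E[Tg_i(v_i)]=\lambda_i\langle g_i,Tg_i\rangle,\qquad\mathbb E[Tg_i(v_i)^2]\le(1+\kappa)\|Tg_i\|^2.\tag{4}$$

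**The mean.** By Cauchy–Schwarz, Jensen's inequality, and Lemma 3.1(a),
$$\mathbb E_i\sum_j\hat g_i(\{j\})^2\ \ge\ \mathbb E_i\big[\langle g_i,L_w(i,\cdot)\rangle^2\big]\ \ge\ \big(\mathbb E_{\mathcal D}[F_wL_w]\big)^2\ \ge\ \frac1{16\kappa^2}.$$
Combining this with (4), Lemma 4.2, and the bounds on $\lambda_i$ gives
$$\mathbb E[A]\ \ge\ \frac1{2\kappa}\cdot\frac{0.79}{\sqrt k}\cdot\frac1{16\kappa^2}-\frac{2\kappa}k\ \ge\ \frac{0.024-0.004}{\kappa^3\sqrt k}=2\epsilon.$$
The second inequality uses $\sqrt k\ge500\kappa^4$.

**Concentration.** By independence, (4), and Lemma 4.2,
$$\mathrm{Var}[A]\le\frac1{n^2}\sum_i\frac{2\kappa\|g_i\|^2}k\le\frac{2\kappa^2}{nk}.$$
Chebyshev's inequality gives $\Pr[A<\epsilon]\le2\kappa^2/(nk\epsilon^2)=C/n$. Since $|Tg_i|\le\kappa$, Fact 5.1 also gives $\Pr[A<\epsilon]\le\exp(-n\epsilon^2/(2\kappa^2))=e^{-n/(Ck)}$. ∎

### 8.3 Choosing the parameters

*Proof of Theorem 1.* Put $K=(200\kappa^3\gamma)^{-2}$, and suppose first that $K\ge500^2\kappa^8+4$. Let $n=\lfloor m/2\rfloor$, and let $k$ be the largest integer at most $K$ with $k\equiv1\pmod4$. Then $\sqrt k\ge500\kappa^4$ and $K/2\le k\le K$. Theorem 3 gives accuracy at least $\frac12+\gamma$ from at most $m$ examples, with the stated failure probability. It also gives the lower bound $nk/6-7=\Omega(m/\gamma^2)$.

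In the remaining case, $\gamma$ is bounded below in terms of $\kappa$, so a lower bound of $\Omega(m)$ suffices. Take $k=1$ and $n=\lfloor m/100\rfloor$. Part 2 of Theorem 3 gives that bound.

For the weak learner in this case, apply the update of Algorithm 1 to all $m$ examples. Each update sets $v_i=w_i$, so the output is consistent with the sample. A fixed concept of accuracy below $0.99$ is consistent with probability at most $0.99^m$. Hence the output has accuracy at least $0.99\ge\frac12+\gamma$, except with probability at most $2^n\cdot0.99^m\le e^{-m/400}$. ∎

## A Two variants of Theorem 2

Neither variant is needed for the results above.

**Short inputs.** For $k\le2^{\ell-1}$, [BHKT24] obtain the following gap with a function of $\ell k$ bits. The class $\mathcal C_{n,k}$ gives it with $\ell+k$ bits.

**Claim A.1.** *Let $\ell$ be sufficiently large and let $k\le2^\ell$ be odd. Some function of $\ell+k$ bits needs $\Omega(k2^\ell/\ell)$ gates to be computed on $99\%$ of inputs. Yet for every $\kappa$ and every $\kappa$-smooth distribution, $O(2^\ell/\ell)$ gates compute it with accuracy at least $\frac12+\frac1{8\kappa\sqrt k}$.*

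*Proof.* Let $n=2^\ell$ and identify $[n]$ with $\{\pm1\}^\ell$. Put $s=\lfloor cnk/\ell\rfloor$ for a small absolute constant $c>0$. Circuits of size at most $s$ compute at most $(s+\ell+k)^{O(s)}=2^{O(s\ell)}<e^{nk/8}$ functions. By Lemma 4.1 and a union bound, some $F_w$ agrees with each of them on less than $99\%$ of inputs.

By Lemma 3.1(a) and averaging over $j$, some function $(i,x)\mapsto w_{ij}x_j$ has correlation at least $1/(4\kappa\sqrt k)$ with $F_w$ under the given distribution. Every function of $\ell$ bits, including $i\mapsto w_{ij}$, has a circuit of size $O(2^\ell/\ell)$ [Lup58]. Multiplying by $x_j$ costs $O(1)$ more gates. ∎

**One function for all densities.**

**Claim A.2.** *The function $f$ in Theorem 2 can be chosen independently of $\kappa$.*

*Proof.* Use the construction of Section 7, with $k$ the largest odd integer at most $1/\gamma^2$. Then $t=O(\gamma^2s)$, and the proof of part 1 is unchanged. Given $\kappa$, let $b$ be the least odd integer at least $(48\kappa)^2$. If $b>k$, compute $f$ exactly with $O(kt)=O(bt)$ gates.

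Otherwise, take the majority of $b$ parities drawn independently and uniformly from $z_1,\dots,z_k$. This also costs $O(bt)$ gates. On an input with $|L|=\beta\sqrt k$, each drawn parity agrees with $f$ with probability $(1+\beta)/2$. Let $\psi(\beta)$ be the expected product of the vote and $f$ on such an input. Then $\psi(0)=0$. A voter matters exactly when the others are tied, so
$$\psi'(\beta)=b\,p_b\,(1-\beta^2)^{(b-1)/2}\ge0.$$
By (1) and Bernoulli's inequality, $\psi'\ge\sqrt b/3$ on $[0,1/\sqrt b]$.

This interval contains $\beta_0=1/(4\kappa\sqrt k)$, and (3) shows that $\beta\ge\beta_0$ with probability at least $\frac12$ under $\mathcal D$. The expected correlation is therefore at least
$$\frac{\psi(\beta_0)}2\ge\frac{\sqrt b}{24\kappa\sqrt k}\ge2\gamma.$$
Some fixed choice of the $b$ parities does at least as well, and its size is $O(bt)=O(\kappa^2\gamma^2s)$. ∎
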